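# A uniform boundedness principle for error bounds of semi-infinite analytic convex systems with varying right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that every small consistent perturbation of the right-hand side of a semi-infinite convex system admits an error bound. Must one constant serve for all sufficiently small consistent perturbations? We prove that it must, for both local and global error bounds, when the constraints depend continuously on an index in a compact metric space and are analytic or, more generally, differentiable and faithfully convex. Neither the Slater condition nor boundedness of the solution set is assumed. The statement is false for general convex systems, already for two inequalities in the plane.

For linear systems we obtain a dichotomy: either Hoffman's theorem holds with a single constant, or some consistent right-hand side has no Hölder error bound of any order. We compute the distance to the left-hand sides for which Hoffman's theorem fails. We also characterize the linear systems that keep a global error bound under all small consistent perturbations of both sides.

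**Mathematics Subject Classification:** 49J52, 49J53, 90C31, 90C34

**Key words:** error bounds, Hoffman constants, uniform boundedness, faithful convexity

## 1 Introduction

This paper deals with the family of constraint systems in $\mathbb R^n$

$$f_t(x)\le b(t)\quad\text{for all}\quad t\in T. \tag{1}$$

Here $T$ is a nonempty compact metric space, the functions $f_t:\mathbb R^n\to\mathbb R$ are convex, and $t\mapsto f_t(x)$ is continuous for every $x$. The parameter $b\in C(T,\mathbb R)$ has nominal value $0$. We use the Euclidean norm on $\mathbb R^n$ and the supremum norm on spaces of continuous functions. Put

$$h_b(x):=\max_{t\in T}\big(f_t(x)-b(t)\big),\qquad S_b:=\{x: h_b(x)\le0\},$$

and call $b$ *consistent* if $S_b\neq\emptyset$. A consistent $b$ admits a *global error bound* if, for some $c>0$,

$$d(x,S_b)\le c\,[h_b(x)]_+ \tag{2}$$

for all $x\in\mathbb R^n$, where $[r]_+:=\max\{r,0\}$. It admits an *error bound at* $\bar x\in S_b$ if (2) holds, for some $c$, on a ball $B(\bar x,\varepsilon)$.

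Hoffman [7] proved that, for finitely many affine functions, (2) holds with one constant for all consistent $b$. The behavior of such constants under perturbations was studied by Luo & Tseng [12], Deng [5], Hu [8] and Azé & Corvellec [2]. Semi-infinite convex systems were treated by Ngai, Kruger & Théra [14]; see Kruger, López & Théra [10] and Wei, Théra & Yao [21, 22] for later developments. For semi-infinite linear systems, Camacho, Cánovas & Parra [3] found a formula for the best constant, finite or not, that is valid for all right-hand sides.

In [14], stability is described informally as the existence of an error bound for every small perturbation. The theorems of that paper characterize a stronger property, namely that the perturbations share a constant. We ask whether the two properties really differ:

*If every consistent $b$ near $0$ admits an error bound, are the constants bounded near $0$?*

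Convexity alone does not suffice (Remark 7). The analogous statement in Chebyshev approximation is also false: best polynomial approximations on an interval are strongly unique, but not uniformly so (see Cline [4]). We show that the answer is nevertheless positive under the following assumption.

**(A)** Every $f_t$ is differentiable and *faithfully convex* [20], that is, if it is affine on a nondegenerate segment, then it is affine on the whole line through that segment.

All convex real-analytic functions on $\mathbb R^n$ satisfy (A), and so do all differentiable strictly convex functions.

The proof passes through a condition on the positively dependent active gradients, which we call rigidity. It is a variant of the constant positive linear dependence condition of Qi & Wei [17] in which the index moves as well as the point. For finite systems, conditions of this type are known to yield error bounds (Andreani, Haeser, Schuverdt & Silva [1]) and uniform error bounds (Mehlitz & Minchenko [13, Theorem 3.3]). Our local sufficiency argument follows the same idea. The new points are that the bare existence of error bounds forces rigidity, and that the existence of global error bounds also prevents the constants from blowing up at infinity. The closest result of this kind known to us is due to Li [11], who derived strong uniqueness and pointwise Lipschitz continuity of Chebyshev projections from their continuity.

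Sections 2 and 3 establish the principle for local and for global error bounds. Section 4 is devoted to linear systems, where we also let the left-hand side vary.

## 2 Uniform boundedness of local error bounds

Assumption (A) is in force throughout, except in the counterexamples of Remarks 5 and 7. Both $f_t(x)$ and $\nabla f_t(x)$ are then continuous in $(t,x)$ [19, Theorems 10.7 and 25.7]. If $T_b(x)$ denotes the set of indices attaining the maximum in $h_b(x)$, then (see [9])

$$\partial h_b(x)=\operatorname{co}\{\nabla f_t(x): t\in T_b(x)\}. \tag{3}$$

The first lemma is a standard consequence of Ekeland's principle; compare [2].

**Lemma 1** *Let $h:\mathbb R^n\to\mathbb R$ be convex, $S:=\{h\le0\}\ne\emptyset$ and $k>0$. If $d(y,S)>k[h(y)]_+$, then there is $x$ such that*

$$\|x-y\|\le k\,h(y),\qquad 0<h(x)\le h(y),\qquad 0<d(0,\partial h(x))\le 1/k.$$

*Moreover, if such a point $y$ exists, it can be chosen with $h(y)$ arbitrarily small.*

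**Proof.** Clearly $h(y)>0$. Ekeland's principle [6] gives a minimizer $x$ of $[h]_++k^{-1}\|\cdot-x\|$ with $\|x-y\|\le kh(y)$ and $h(x)\le h(y)$. Since $kh(y)<d(y,S)$, we have $h(x)>0$. Thus $d(0,\partial h(x))\le1/k$, and $0\notin\partial h(x)$ because $x$ does not minimize $h$.

For the last assertion, let $z$ be the projection of $y$ onto $S$ and put $y_\theta:=z+\theta(y-z)$, $0<\theta\le1$. Then $d(y_\theta,S)=\theta d(y,S)$ and $h(y_\theta)\le\theta h(y)$. □

A finite family of vectors is called a *circuit* if its convex hull contains $0$ and no proper subfamily has this property. We write $P_L$ for the orthogonal projection onto a subspace $L$.

**Lemma 2** *(i). A circuit $(v_i)_{i\in I}$ spans a subspace $L$ of dimension $|I|-1$ and generates $L$ as a convex cone. There is $\kappa>0$ with $\max_i\langle v_i,u\rangle\ge\kappa\|P_Lu\|$ for all $u$. Every family in $L$ sufficiently close to $(v_i)$ is a circuit spanning $L$.*

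*(ii). If $\sum_i\lambda_iv_i=0$ with all $\lambda_i>0$, then every index belongs to a subfamily that is a circuit.*

**Proof.** By Carathéodory's theorem and minimality, a circuit is the vertex set of a simplex having $0$ in its relative interior. This gives (i). For (ii), consider the polytope $\{\mu\ge0:\sum\mu_i=1,\ \sum\mu_iv_i=0\}$. It contains a strictly positive point, so each coordinate is positive at some vertex. The support of a vertex is a circuit. □

We say that a finite set $J\subseteq T$ is a *circuit at $y$* if $(\nabla f_t(y))_{t\in J}$ is a circuit, and we denote the span of these gradients by $L_J$. By Lemma 2 and convexity, there is then $\kappa>0$ such that

$$\kappa\|P_{L_J}(x-y)\|\le\max_{t\in J}\big(f_t(x)-f_t(y)\big)\quad\text{for all }x\in\mathbb R^n. \tag{4}$$

The circuit $J$ is *rigid* if it has an open neighborhood $U$ in $T$ such that

$$\nabla f_t(x)\in L_J\quad\text{for all }t\in U,\ x\in\mathbb R^n. \tag{5}$$

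Equivalently, the functions $f_t$, $t\in U$, are invariant under translations by $L_J^\perp$.

A circuit $J$ at $y\in S_0$ is *active* if $f_t(y)=0$ for all $t\in J$. Active circuits and their gradients do not depend on the choice of $y\in S_0$. Indeed, for $z\in S_0$ and $t\in J$,

$$0\ge f_t(z)\ge\langle\nabla f_t(y),z-y\rangle .$$

A positive combination of the right-hand terms vanishes, so equality holds throughout. Hence $f_t(z)=0$ and $z$ minimizes $f_t-\langle\nabla f_t(y),\cdot\rangle$, which gives $\nabla f_t(z)=\nabla f_t(y)$.

Under the Slater condition there are no active circuits. In a finite affine system every circuit is rigid.

**Lemma 3** *Let $I$ be finite and let $(x_k)$ be any sequence in $\mathbb R^n$. Suppose that $t_i^k\to t_i$ and $v_i^k:=\nabla f_{t_i^k}(x_k)\to\nabla f_{t_i}(y)$ for $i\in I$. If*

$$0\in\operatorname{co}\{\nabla f_{t_i}(y):i\in I\}\quad\text{and}\quad 0\notin\operatorname{co}\{v_i^k:i\in I\}\ \text{ for all }k,$$

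*then $\{t_i:i\in I\}$ contains a circuit at $y$ that is not rigid.*

**Proof.** Take a minimal $I_0\subseteq I$ with $0\in\operatorname{co}\{\nabla f_{t_i}(y):i\in I_0\}$. The points $t_i$, $i\in I_0$, are distinct and form a circuit $J$ at $y$. If $J$ were rigid, the vectors $v_i^k$, $i\in I_0$, would lie in $L_J$ for large $k$. By Lemma 2(i) they would eventually form a circuit, contrary to the hypothesis. □

Call a sequence $(b_k,x_k)$ *critical* if the $b_k$ are consistent and

$$b_k\to0,\qquad 0<h_{b_k}(x_k)\to0,\qquad 0<d(0,\partial h_{b_k}(x_k))\to0 .$$

Given such a sequence, apply (3) and Carathéodory's theorem and pass to a subsequence. We obtain indices $t_i^k\in T_{b_k}(x_k)$ with $t_i^k\to t_i$, and convex weights $\lambda_i^k\to\lambda_i$ $(i=0,\dots,n)$, such that the vectors $v_i^k:=\nabla f_{t_i^k}(x_k)$ satisfy

$$\sum_i\lambda_i^kv_i^k\to0,\qquad 0\notin\operatorname{co}\{v_0^k,\dots,v_n^k\},\qquad f_{t_i^k}(x_k)\to0,\qquad h_0(x_k)\to0. \tag{6}$$

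We can now prove the local principle. Its hypothesis (i) concerns only the point $\bar x$, and only those perturbations that keep $\bar x$ feasible.

**Theorem 4** *Assume (A) and let $\bar x\in S_0$. The following are equivalent:*

*(i). There is $\varepsilon>0$ such that every $b$ with $\|b\|<\varepsilon$ and $\bar x\in S_b$ admits an error bound at $\bar x$;*

*(ii). Every active circuit is rigid;*

*(iii). There are $c,\varepsilon>0$ such that (2) holds for all $x\in B(\bar x,\varepsilon)$ and all consistent $b$ with $\|b\|<\varepsilon$.*

**Proof.** $(i)\Rightarrow(ii)$. Let $J$ be an active circuit. Put $M:=L_J^\perp$ and $\gamma(t):=\|P_M\nabla f_t(\bar x)\|$, and define

$$b(t):=\max\{f_t(\bar x),-\eta\}+\eta\,\gamma(t)^2,$$

with $\eta>0$ so small that $\|b\|<\varepsilon$. Then $\bar x\in S_b$, and $b(t)=0=f_t(\bar x)$ on $J$. Hence $h_b(\bar x)=0$ and, by (4), $S_b\subseteq\bar x+M$.

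Every $t\in T_b(\bar x)$ satisfies $\gamma(t)=0$. By (3), $\partial h_b(\bar x)\subseteq L_J$, so $h_b'(\bar x;u)=0$ for all $u\in M$. The error bound at $\bar x$ gives

$$d(\bar x+su,S_b)=o(s)\quad\text{as }s\downarrow0,\quad\text{for every }u\in M.$$

It follows that $\bar x$ is interior to $S_b$ relative to $\bar x+M$. Otherwise some unit vector $u\in M$ would satisfy $\langle u,x-\bar x\rangle\le0$ on $S_b$, and then $d(\bar x+su,S_b)\ge s$. So there is $\delta>0$ such that $\bar x+u\in S_b$ whenever $u\in M$ and $\|u\|\le\delta$.

The set

$$U:=\{t\in T: f_t(\bar x)>-\eta,\ \ \eta\gamma(t)<\delta\}$$

is open and contains $J$. For $t\in U$ and $u\in M$ with $\|u\|\le\delta$,

$$\langle\nabla f_t(\bar x),u\rangle\le f_t(\bar x+u)-f_t(\bar x)\le\eta\gamma(t)^2. \tag{7}$$

Maximizing over $u$ gives $\delta\gamma(t)\le\eta\gamma(t)^2$, and therefore $\gamma(t)=0$. Now (7) shows that $f_t$ is constant near $\bar x$ in $\bar x+M$. By faithful convexity it is constant on all of $\bar x+M$. Thus, for every $x\in\mathbb R^n$,

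$$\langle\nabla f_t(x),\bar x+u-x\rangle\le f_t(\bar x)-f_t(x)\quad\text{for all }u\in M.$$

This forces $\nabla f_t(x)\in L_J$, which is (5).

$(ii)\Rightarrow(iii)$. Suppose that (iii) fails. For each $k$ there are a consistent $b_k$ and a point $y_k$ with $d(y_k,S_{b_k})>k[h_{b_k}(y_k)]_+$. They can be taken so close to $0$ and $\bar x$ that

$$\|b_k\|+\|y_k-\bar x\|<1/k\quad\text{and}\quad h_{b_k}(y_k)<1/k^2.$$

Lemma 1 yields a critical sequence $(b_k,x_k)$ with $x_k\to\bar x$. By (6), $f_{t_i}(\bar x)=0$ for all $i$ and $\sum_i\lambda_i\nabla f_{t_i}(\bar x)=0$. Lemma 3 then provides an active circuit that is not rigid.

The implication $(iii)\Rightarrow(i)$ is immediate. □

**Remark 5** Differentiability is needed for $(i)\Rightarrow(iii)$. On $\mathbb R^2$, take the faithfully convex functions $f_1(x)=-x_1$ and $f_2(x)=\|x\|+\|x\|^2$, with $\bar x=0$. Statement (i) holds: if $b(2)=0$ then $h_b\ge\|\cdot\|$, and if $b(2)>0$ then only $f_1$ matters near $0$. However, for $b=(-s,s+s^2)$ with $s>0$, we have $S_b=\{(s,0)\}$ and $h_b(s,\tau)=O(\tau^2)$. So (iii) fails. Remark 7 shows that faithful convexity is needed as well.

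## 3 Uniform boundedness of global error bounds

When $S_0$ is unbounded, a critical sequence may escape to infinity. The gradients $v_i^k$ may then be unbounded, so that terms with vanishing weights still contribute to the sum in (6). We control these terms with a family of auxiliary right-hand sides.

**Theorem 6** *Assume (A) and let $S_0\ne\emptyset$. The following are equivalent:*

*(i). There is $\varepsilon>0$ such that every consistent $b$ with $\|b\|<\varepsilon$ admits a global error bound;*

*(ii). There are $c,\varepsilon>0$ such that (2) holds for all $x\in\mathbb R^n$ and all consistent $b$ with $\|b\|<\varepsilon$.*

*If $S_0$ is bounded, these statements hold if and only if every active circuit is rigid. If all $f_t$ are affine, they hold if and only if every active circuit is rigid and $b=0$ admits a global error bound.*

**Proof.** Clearly (ii) implies (i). By Theorem 4, (i) implies that the active circuits are rigid. We therefore assume rigidity from now on, and prove (ii) in each of three cases: (i) holds; $S_0$ is bounded; the system is affine and $b=0$ admits a global error bound.

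Let $E$ be the union of the active circuits and $U\supseteq E$ the union of their neighborhoods from (5). Let $L$ be the sum of their spans, with $L=\{0\}$ if $E=\emptyset$, and put $M:=L^\perp$. For $t\in U$, the function $f_t$ is invariant under translations by $M$. Fix finitely many active circuits $J_1,\dots,J_m$ whose spans add up to $L$.

*Claim 1. There is $\hat x\in S_0$ such that $f_t(\hat x)<0$ for all $t\notin E$.*

Take $\bar x\in S_0$ and put $A:=\{t:f_t(\bar x)=0\}$. Suppose that a positive combination of gradients $\nabla f_{s_j}(\bar x)$, $s_j\in A$, belongs to $L$. By Lemma 2(i), its negative is a nonnegative combination of gradients indexed by $E$. By Lemma 2(ii), every $s_j$ then belongs to an active circuit, hence to $E$. Consequently,

$$A\cap U=E\quad\text{and}\quad 0\notin\operatorname{co}\{P_M\nabla f_t(\bar x):t\in A\setminus U\}.$$

Since $A\setminus U$ is compact, there is $u\in M$ with $\langle\nabla f_t(\bar x),u\rangle<0$ for all $t\in A\setminus U$.

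Put $\hat x:=\bar x+su$ with $s>0$ small. If $U\ne T$, the function $\max_{t\in T\setminus U}f_t$ is either negative at $\bar x$, or vanishes there with a negative derivative in the direction $u$. So it is negative at $\hat x$. For $t\in U$ we have $f_t(\hat x)=f_t(\bar x)\le0$, with equality only on $E$. This proves the claim.

For $\eta>0$ and $w\in\mathbb R^n$, define

$$\beta_w(t):=\max\{f_t(\hat x+w),-\eta\}.$$

With $\eta$ fixed, all sufficiently small $w$ satisfy

$$\|\beta_w\|\le\eta,\qquad \hat x+w\in S_{\beta_w}\subseteq\hat x+w+M. \tag{8}$$

Only the last inclusion needs proof. For small $w$, rigidity and Lemma 2(i) show that each $J_j$ is a circuit at $\hat x+w$ with unchanged span. Moreover, $\beta_w(t)=f_t(\hat x+w)$ on $J_j$. The inclusion now follows from (4).

*Claim 2. Let $\eta>0$. There is no critical sequence $(b_k,x_k)$ such that*

$$\sup_k d(x_k,S_{\beta_w})<\infty\quad\text{for each sufficiently small }w. \tag{9}$$

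Suppose there is one, and use the notation of (6). For small $w$, choose $z_k^w\in S_{\beta_w}$ such that the sequence $(z_k^w-x_k)_k$ is bounded. By convexity,

$$\langle v_i^k,z_k^w-x_k\rangle\le\beta_w(t_i^k)-f_{t_i^k}(x_k), \tag{10}$$

and the right-hand side tends to $\beta_w(t_i)$.

First take $w=0$. Multiplying (10) by $\lambda_i^k$, summing and passing to the limit, we get $0\le\sum_i\lambda_i\beta_0(t_i)$. The function $\beta_0$ vanishes on $E$ and is negative elsewhere. Hence $\lambda_i=0$ for every $i$ outside

$$I:=\{i:t_i\in E\}.$$

Applying (4) to $J_1,\dots,J_m$ and using $h_0(x_k)\to0$, we obtain $P_L(x_k-\hat x)\to0$. For $i\in I$ and large $k$ we have $t_i^k\in U$, so

$$v_i^k=\nabla f_{t_i^k}\big(\hat x+P_L(x_k-\hat x)\big)\to\nabla f_{t_i}(\hat x). \tag{11}$$

By (6), the sum of the remaining terms converges as well:

$$q_k:=\sum_{i\notin I}\lambda_i^kv_i^k\ \longrightarrow\ q:=-\sum_{i\in I}\lambda_i\nabla f_{t_i}(\hat x)\in L.$$

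Now take $w=sq$, with $s>0$ so small that (8) and (9) apply and $\beta_w(t_i)<0$ for all $i\notin I$. By (10),

$$\langle q_k,z_k^w-x_k\rangle\le0\quad\text{for large }k.$$

The vectors $z_k^w-x_k$ are bounded, and (8) gives $P_L(z_k^w-x_k)\to w$. In the limit, $s\|q\|^2\le0$. Thus $q=0$, so that $0\in\operatorname{co}\{\nabla f_{t_i}(\hat x):i\in I\}$. By (6), (11) and Lemma 3, the set $E$ contains a circuit at $\hat x$ that is not rigid. This circuit is active, a contradiction. The claim is proved.

Suppose now that (ii) fails. Then there are consistent $b_k\to0$ for which (2) fails somewhere with $c=k$, and Lemma 1 gives a critical sequence $(b_k,x_k)$. In each case we verify (9), contradicting Claim 2.

*Case 1. Statement (i) holds.* Take $\eta<\varepsilon$. By (8), $\beta_w$ admits a global error bound for each small $w$. Since $h_{\beta_w}(x_k)\le h_0(x_k)+\eta$ is bounded above, (9) follows.

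*Case 2. $S_0$ is bounded.* All sublevel sets of $h_0$ are then bounded [19, Corollary 8.7.1]. So $(x_k)$ is bounded, and (9) holds for any $\eta$.

*Case 3. The $f_t$ are affine and $b=0$ admits a global error bound.* Choose $\eta>0$ such that $f_t(\hat x)\le-4\eta$ on the compact set $T\setminus U$. Since

$$h_0(2x_k-\hat x)\le2h_0(x_k)+\max_{t\in T}|f_t(\hat x)|,$$

there are $y_k\in S_0$ at bounded distance from $2x_k-\hat x$. The points $z_k:=(y_k+\hat x)/2\in S_0$ are at bounded distance from $x_k$.

By (4), $z_k\in\hat x+M$. Hence $f_t(z_k+w)=f_t(\hat x+w)$ for $t\in U$. For $t\notin U$ we have $f_t(z_k)\le-2\eta$. The gradients being bounded, $f_t(z_k+w)\le-\eta$ for all such $t$ and all $k$ once $w$ is small. Thus $z_k+w\in S_{\beta_w}$, which gives (9). □

**Remark 7** The implication $(i)\Rightarrow(ii)$ fails for general convex systems. On $\mathbb R^2$, let

$$\psi(x):=\|x\|-x_2\ge0,\qquad f_1(x):=-x_1,\qquad f_2(x):=x_1+\psi(x).$$

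A consistent $b$ satisfies either $b=0$ or $b(1)+b(2)>0$. We check that each of them admits a global error bound.

For $b=0$ we have $S_0=\{0\}\times\mathbb R_+$, $h_0(x)\ge|x_1|$ and $h_0(x)\ge\psi(x)/2\ge[-x_2]_+$. Hence $d(x,S_0)\le2h_0(x)$.

Let $b(1)+b(2)=3\alpha>0$. Take $\xi:=(\alpha-b(1),R)$ with $R$ so large that $\psi(\xi)\le\alpha$. As $\psi$ is nonincreasing in $x_2$, we have $h_b\le-\alpha$ on $\xi+S_0$. If $r:=h_b(x)>0$, the convexity argument of Robinson [18] gives

$$d(x,S_b)\le\frac r{r+\alpha}\,d(x,\xi+S_0)\le\frac r{r+\alpha}\big(\|\xi\|+2\|b\|+2r\big)\le\Big(\frac{\|\xi\|+2\|b\|}{\alpha}+2\Big)r .$$

The constants are nevertheless unbounded near $b=0$. Let $y=(s,1)$ with $s\ne0$, and $b=(f_1(y),f_2(y))$. The two gradients at $y$ are linearly independent, so some $u$ has inner product $1$ with both. Their average $p$ is normal to $S_b$ at $y$. Thus, as $\tau\downarrow0$,

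$$h_b(y+\tau u)=\tau+o(\tau),\qquad d(y+\tau u,S_b)\ge\tau/\|p\|.$$

When $s\to0$, both $b$ and $p$ tend to $0$.

Finally, replace $\|x\|$ by $\|x\|^2+1/4$ on the disc $\|x\|\le1/2$. This makes $f_2$ differentiable, keeps it convex, and changes nothing near $\bar x=(0,1)$. So Theorem 4 fails for differentiable convex functions that are not faithfully convex.

## 4 Application to Hoffman's theorem for semi-infinite linear constraint systems

Let $a\in C(T,\mathbb R^n)$ and $b\in C(T,\mathbb R)$, and consider the system

$$\langle a(t),x\rangle\le b(t)\quad\text{for all}\quad t\in T. \tag{12}$$

As in [14], we write $S_{a,b}$ for its solution set, $f_{a,b}(x):=\max_t(\langle a(t),x\rangle-b(t))$, $a_J:=\{a(t):t\in J\}$, and

$$\sigma_1(a):=\inf\{d(0,\operatorname{co}a_J): J\subseteq T\text{ compact},\ 0\notin\operatorname{co}a_J\}.$$

We say that $a$ has the *Hoffman property* if one constant gives a global error bound for all consistent $b$. The best such constant is $1/\sigma_1(a)$ [3, Theorem 5].

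Circuits now depend only on $a$. A circuit $J$ is rigid if and only if $a$ maps a neighborhood of $J$ into $\operatorname{span}a_J$.

**Theorem 8** *Let $\varphi:\mathbb R_+\to\mathbb R_+$ be continuous and strictly increasing, with $\varphi(0)=0$ and $\varphi(r)\ge r$ for small $r$. For $a\in C(T,\mathbb R^n)$, the following are equivalent:*

*(i). $a$ has the Hoffman property;*

*(ii). Every consistent $b$ admits a global error bound;*

*(iii). For every continuous $b\ge0$ there is $c>0$ such that $d(x,S_{a,b})\le c\,\varphi([f_{a,b}(x)]_+)$ for all $x$ near $0$;*

*(iv). The mapping $b\mapsto S_{a,b}$ is lower semicontinuous relative to the set of consistent $b$;*

*(v). Every circuit of $a$ is rigid;*

*(vi). $T$ has a finite partition into open and closed sets such that, for $J\subseteq T$, the validity of $0\in\operatorname{co}a_J$ depends only on which members of the partition meet $J$.*

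**Proof.** The implications $(i)\Rightarrow(ii)\Rightarrow(iii)$ and $(i)\Rightarrow(iv)$ are immediate.

We show that (iii) and (iv) both fail when (v) does. Let $J$ be a circuit that is not rigid, $M:=L_J^\perp$ and $\gamma(t):=\|P_Ma(t)\|$. There are indices $s_j$ and a unit vector $u\in M$ with

$$0<\gamma(s_j)\to0,\qquad P_Ma(s_j)/\gamma(s_j)\to u.$$

For a continuous $\theta:\mathbb R_+\to\mathbb R_+$ with $\theta(0)=0$, put $b_\theta(t):=\gamma(t)\,\theta(\gamma(t))\ge0$. Since $b_\theta$ vanishes on $J$, (4) gives $S_{a,b_\theta}\subseteq M$. Dividing the constraint with index $s_j$ by $\gamma(s_j)$ and passing to the limit, we get $\langle u,x\rangle\le0$ on $S_{a,b_\theta}$. Hence

$$d(su,S_{a,b_\theta})\ge s\quad\text{for all }s>0. \tag{13}$$

Take $\theta=\sqrt\varphi$. For small $r>0$ and all $t\in T$,

$$\langle a(t),\theta(r)u\rangle-b_\theta(t)\le\gamma(t)\big(\theta(r)-\theta(\gamma(t))\big)\le r\theta(r)\le r.$$

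Together with (13), statement (iii) would give $\sqrt{\varphi(r)}\le c\varphi(r)$ for all small $r$, which is impossible.

Next take $\theta_k(r):=\min\{1,kr\}$. Then $b_{\theta_k}\to\gamma$ uniformly and $u\in S_{a,\gamma}$, whereas $d(u,S_{a,b_{\theta_k}})\ge1$ by (13). So (iv) fails too.

$(v)\Rightarrow(vi)$. If $\sigma_1(a)=0$, Carathéodory's theorem and compactness provide sequences to which Lemma 3 applies, contradicting (v). So we can fix $\sigma$ with $0<\sigma<\sigma_1(a)$. Consider the equivalence relation on $T$ generated by the pairs $(s,t)$ with $\|a(s)-a(t)\|<\sigma$. Its classes are open, hence closed and finite in number.

Suppose that $0\in\operatorname{co}\{a(t_1),\dots,a(t_l)\}$, and replace one $t_i$ by an index $s$ with $\|a(s)-a(t_i)\|<\sigma$. The new convex hull is at distance less than $\sigma$ from $0$, so it contains $0$. By repeating this step, each $t_i$ can be moved to any point of its class. This proves (vi).

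$(vi)\Rightarrow(i)$. If $0\notin\operatorname{co}a_J$, the same is true of the union of the members of the partition that meet $J$. These unions are compact and finite in number, so $\sigma_1(a)>0$. By Lemma 1 and (3), any $c>1/\sigma_1(a)$ serves for all consistent $b$. □

Choose $\varphi(r)=1/\log(1/r)$ near $0$. Theorem 8 then shows that, whenever the Hoffman property fails, a single consistent right-hand side has no Hölder error bound of any positive order.

**Corollary 9** *If $T$ is connected, then every consistent $b$ admits a global error bound if and only if $a\equiv0$ or $0\notin\operatorname{co}a_T$.*

**Proof.** The partition in (vi) must be $\{T\}$. So (vi) says that $0\in\operatorname{co}a_J$ holds either for all nonempty $J$ or for none. □

We now let $a$ vary. Denote by $T'$ the compact set of non-isolated points of $T$. A circuit with $n+1$ elements spans $\mathbb R^n$, and a circuit of isolated points is its own neighborhood. Therefore

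$$\text{every non-rigid circuit $J$ satisfies}\quad |J|\le n\ \text{ and }\ J\cap T'\ne\emptyset. \tag{14}$$

**Lemma 10** *Let $|J|\le n$, $J\cap T'\neq\emptyset$ and $\varepsilon>d(0,\operatorname{co}a_J)$. Then some $a'\in C(T,\mathbb R^n)$ with $\|a'-a\|<\varepsilon$ has a non-rigid circuit contained in $J$.*

**Proof.** Choose a convex combination $p$ of the vectors $a(t)$, $t\in J$, with positive weights and $\|p\|<\varepsilon$. By Lemma 2(ii), $a-p$ has a circuit $J_0\subseteq J$ containing a point $t_0\in T'$. Its span $L$ is a proper subspace.

If $J_0$ is not rigid, take $a':=a-p$. Otherwise choose $e\notin L$ and put

$$a'(t):=a(t)-p+\delta\, d(t,J_0)\,e$$

with $\delta>0$ small. Then $J_0$ is still a circuit with span $L$, but $a'(t)\notin L$ for all $t\ne t_0$ near $t_0$. □

**Theorem 11** *Let $T$ be infinite. The distance in $C(T,\mathbb R^n)$ from $a$ to the set of mappings without the Hoffman property equals*

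$$\rho(a):=\min\{d(0,\operatorname{co}a_J): J\subseteq T,\ |J|\le n,\ J\cap T'\ne\emptyset\}.$$

**Proof.** The minimum exists because $T'\times T^{n-1}$ is nonempty and compact. If $a'$ lacks the Hoffman property, it has a non-rigid circuit $J$ by Theorem 8. By (14), $\rho(a)\le d(0,\operatorname{co}a_J)\le\|a-a'\|$. The opposite inequality follows from Lemma 10 and Theorem 8. □

**Remark 12** For compact $J$, every boundary point of $\operatorname{co}a_J$ lies in a supporting hyperplane, and is thus a convex combination of at most $n$ points of $a_J$. Suppose that $T$ has no isolated points. It follows that $\rho(a)>0$ if and only if

$$0\notin\operatorname{Bdry}(\operatorname{co}a_J)\quad\text{for all compact }J\subseteq T,$$

and that $\sigma_1(a)=\rho(a)$ in this case. This is the hypothesis of [14, Theorem 9]. For such $T$ it is therefore necessary even for the existence of error bounds for all nearby $a$ and all consistent $b$. Under this hypothesis, the best Hoffman constant is the reciprocal of the distance to the failure of Hoffman's theorem. For finite matrices, Hoffman constants are related to distances to ill-posedness in [16].

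It remains to perturb both sides of a given system. A *generalized solution* of (12) is a pair $(x,s)\in\mathbb R^n\times\mathbb R_+$, other than $(0,0)$, such that $\langle a(t),x\rangle\le s\,b(t)$ for all $t$. An index is *active* at $(x,s)$ if equality holds for it.

Call $(a,b)$ *degenerate* if there are a generalized solution $(x,s)$ and a set $J$ of indices active at it, with $J\cap T'\ne\emptyset$, such that one of the following holds:

$(\mathcal D_1)$ $|J|\le n$ and $0\in\operatorname{co}\{(a(t),b(t)):t\in J\}$;

$(\mathcal D_2)$ $s=0$, $|J|\le n-1$ and $0\in\operatorname{co}a_J$.

Cardinality conditions of a similar kind were used by Nürnberger [15] to describe stable strong uniqueness in semi-infinite optimization.

**Theorem 13** *Let $S_{a,b}\ne\emptyset$. All consistent pairs in some neighborhood of $(a,b)$ admit a global error bound if and only if $(a,b)$ is not degenerate.*

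**Proof.** Let $\mathcal N$ be the set of consistent pairs with no global error bound. We must show that a consistent pair belongs to $\operatorname{cl}\mathcal N$ exactly when it is degenerate.

The set of degenerate pairs is closed. To see this, normalize $(x,s)$, list $J$ with repetitions as a tuple of length $n$ or $n-1$ whose first entry is in $T'$, and use compactness. For one direction it thus suffices to show that every $(a,b)\in\mathcal N$ is degenerate.

Apply Section 2 to $f_t(x):=\langle a(t),x\rangle-b(t)$. Lemma 1 gives a critical sequence $(0,x_k)$. By (6) and Lemma 3, there is a non-rigid circuit $J=\{t_i:i\in I_0\}$, and it satisfies (14). Let $\mu_i>0$ be convex weights with $\sum_{i\in I_0}\mu_ia(t_i)=0$, and put $\beta:=\sum_{i\in I_0}\mu_ib(t_i)$. For any solution $x$,

$$\beta=\sum_{i\in I_0}\mu_i\big(b(t_i)-\langle a(t_i),x\rangle\big)\ge0.$$

If $\beta=0$, then $J$ is active at $(x,1)$ and $(\mathcal D_1)$ holds.

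Let $\beta>0$. By (6), a cluster point of $(x_k)$ would be a solution at which $J$ is active, and this is impossible. So $\|x_k\|\to\infty$, and we may assume that $x_k/\|x_k\|\to u$. Then $(u,0)$ is a generalized solution at which $J$ is active. Hence $(\mathcal D_2)$ holds unless $|J|=n$.

If $|J|=n$, then $L_J=u^\perp$. Write $x_k=y_k+s_ku$ with $y_k\in L_J$; here $s_k>0$ for large $k$. By (4), the sequence $(y_k)$ is bounded, and we may assume that $y_k\to y$. Since $\langle a(t),u\rangle\le0$ on $T$,

$$\langle a(t_i),y\rangle=\lim_k\langle a(t_i^k),y_k\rangle\ge\lim_k\langle a(t_i^k),x_k\rangle=b(t_i)\qquad(i\in I_0).$$

Summing with the weights $\mu_i$ gives $0\ge\beta$, a contradiction.

Conversely, let $(a,b)$ be consistent and degenerate. Since $\operatorname{cl}\mathcal N$ is closed, we may make arbitrarily small preliminary changes to the data.

*Case 1. $(\mathcal D_1)$ holds.* The constraints on $(x,s)$ read $\langle(a(t),b(t)),(x,-s)\rangle\le0$. If $s=0$, apply one small rotation of $\mathbb R^{n+1}$ to all the vectors $(a(t),b(t))$ and to $(x,0)$, so that the last coordinate of the latter becomes negative. This preserves $(\mathcal D_1)$. We may therefore assume that $s=1$.

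Lemma 10 gives $a'$ arbitrarily close to $a$ with a non-rigid circuit in $J$. Put $b':=b+\langle a'-a,x\rangle$. Then $x\in S_{a',b'}$ and the circuit is active at $x$. By Theorem 4, there are $b''$ arbitrarily close to $b'$ with $(a',b'')\in\mathcal N$.

*Case 2. $(\mathcal D_2)$ holds* at $(u,0)$, where $\|u\|=1$. After adding a small positive constant to $b$ and moving the origin to a solution of the original system, we may assume that $b>0$ on $T$.

We make two small changes to $a$. First, near each $t_j\in J$, replace $a(t)$ by $(1-\chi_j(t))a(t)+\chi_j(t)a(t_j)$. Here the continuous functions $\chi_j:T\to[0,1]$ have small disjoint supports, and $\chi_j=1$ near $t_j$. Second, subtract a vector $p$ of small norm that is a convex combination of the $a(t)$, $t\in J$, with positive weights. Note that $p\perp u$.

The inequality $\langle a(t),u\rangle\le0$ still holds on $T$. By Lemma 2(ii), the new $a$ has a circuit $J_0\subseteq J$ containing some $t_0\in T'$, and $a$ is constant near $t_0$. The span $L$ of this circuit lies in $u^\perp$ and has dimension at most $n-2$.

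Choose a unit vector $e$ orthogonal to $L$ and to $u$. With $r(t):=d(t,J_0)$ and $\delta>0$ small, define

$$a'(t):=a(t)+\delta\big(r(t)e-r(t)^2u\big).$$

Let $K$ be the convex cone generated by $a'_T$. It contains $L$. Since $\langle a'(t),u\rangle<0$ for $t\notin J_0$, we have $K\cap u^\perp=L$, and so $e\notin K$. On the other hand, for $t\ne t_0$ near $t_0$,

$$e-r(t)u=\frac{a'(t)-a(t_0)}{\delta r(t)}\in K.$$

Thus $e\in\operatorname{cl}K\setminus K$.

Let $\omega$ be the support function of $S:=S_{a',b}$, and let $C^\circ$ be the polar of the compact set $C:=\operatorname{co}(a'_T\cup\{0\})$. Then

$$(\min b)\,C^\circ\subseteq S\subseteq(\max b)\,C^\circ.$$

The support function of $C^\circ$ is the gauge of $C$ [19, Theorem 14.5]. Hence $\omega$ is finite exactly on $K$.

Suppose that $(a',b)$ admits a global error bound with constant $c$. For $x\in S$ we have $f_{a',b}(2x)\le\|b\|$, so $d(2x,S)\le c\|b\|$. It follows that $2\omega(v)\le\omega(v)+c\|b\|\|v\|$, that is,

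$$\omega(v)\le c\|b\|\|v\|\quad\text{for all }v\in K.$$

By lower semicontinuity, $\omega(e)<\infty$, which contradicts $e\notin K$. Therefore $(a',b)\in\mathcal N$. □

This yields a uniform boundedness principle for perturbations of all the data.

**Corollary 14** *Suppose that $T$ has no isolated points and that $S_{a,b}$ is nonempty and bounded. If all consistent pairs near $(a,b)$ admit a global error bound, then one constant serves for all consistent pairs in some neighborhood of $(a,b)$.*

**Proof.** Otherwise Lemma 1 gives consistent pairs $(a_k,b_k)\to(a,b)$ and points $x_k$ such that

$$0<f_{a_k,b_k}(x_k)\to0,\qquad 0<d(0,\partial f_{a_k,b_k}(x_k))\to0.$$

The sequence $(x_k)$ is bounded, since otherwise a cluster point of $x_k/\|x_k\|$ would be a recession direction of $S_{a,b}$. The element of least norm in $\partial f_{a_k,b_k}(x_k)$ is a boundary point of that set. It is thus a convex combination of at most $n$ vectors $a_k(t)$ whose indices attain the maximum at $x_k$.

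Passing to a subsequence and to the limit, we obtain $x\in S_{a,b}$ and a set $J$ of at most $n$ indices, active at $(x,1)$, with $0\in\operatorname{co}a_J$. As $b(t)=\langle a(t),x\rangle$ on $J$ and $T'=T$, condition $(\mathcal D_1)$ holds. This contradicts Theorem 13. □

**Remark 15** Neither hypothesis of Corollary 14 can be omitted.

Every consistent perturbation of the finite system $\pm x_1\le1$, $\pm x_2\le0$ admits a global error bound. Yet replacing the last two constraints by $\varepsilon x_1\pm x_2\le0$ forces $c\ge1/\varepsilon$, as the point $(1,0)$ shows.

Next, let $T$ consist of two disjoint intervals, carrying the constraints $x_2\le1$ and $-x_2\le1$ in $\mathbb R^2$. This system is not degenerate, since $b\equiv1$ and $a$ never vanishes. Yet the system $\varepsilon x_1\pm x_2\le1$ requires $c\ge1/\varepsilon$, as the point $(2/\varepsilon,0)$ shows.

## References

[1] Andreani, R., Haeser, G., Schuverdt, M. L., and Silva, P. J. S. A relaxed constant positive linear dependence constraint qualification and applications. *Math. Program. 135* (2012), 255–273.

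[2] Azé, D., and Corvellec, J.-N. On the sensitivity analysis of Hoffman constants for systems of linear inequalities. *SIAM J. Optim. 12*, 4 (2002), 913–927.

[3] Camacho, J., Cánovas, M. J., and Parra, J. From calmness to Hoffman constants for linear semi-infinite inequality systems. *SIAM J. Optim. 32*, 4 (2022), 2859–2878. Theorem numbering as in arXiv:2107.10000.

[4] Cline, A. K. Lipschitz conditions on uniform approximation operators. *J. Approx. Theory 8* (1973), 160–172.

[5] Deng, S. Perturbation analysis of a condition number for convex inequality systems and global error bounds for analytic systems. *Math. Program. 83* (1998), 263–276.

[6] Ekeland, I. On the variational principle. *J. Math. Anal. Appl. 47* (1974), 324–353.

[7] Hoffman, A. J. On approximate solutions of systems of linear inequalities. *J. Research Nat. Bur. Standards 49* (1952), 263–265.

[8] Hu, H. Perturbation analysis of global error bounds for systems of linear inequalities. *Math. Program. 88* (2000), 277–284.

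[9] Ioffe, A. D., and Tikhomirov, V. M. *Theory of Extremal Problems*. North-Holland, Amsterdam, 1979.

[10] Kruger, A. Y., López, M. A., and Théra, M. A. Perturbation of error bounds. *Math. Program. 168* (2018), 533–554.

[11] Li, W. Strong uniqueness and Lipschitz continuity of metric projections: a generalization of the classical Haar theory. *J. Approx. Theory 56* (1989), 164–184.

[12] Luo, Z.-Q., and Tseng, P. Perturbation analysis of a condition number for linear systems. *SIAM J. Matrix Anal. Appl. 15*, 2 (1994), 636–660.

[13] Mehlitz, P., and Minchenko, L. I. R-regularity of set-valued mappings under the relaxed constant positive linear dependence constraint qualification with applications to parametric and bilevel optimization. arXiv:2005.06768 (2020).

[14] Ngai, H. V., Kruger, A., and Théra, M. Stability of error bounds for semi-infinite convex constraint systems. *SIAM J. Optim. 20*, 4 (2010), 2080–2096.

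[15] Nürnberger, G. Unicity in semi-infinite optimization. In *Parametric Optimization and Approximation (Oberwolfach, 1983)*. Birkhäuser, Basel, 1985.

[16] Peña, J. F., Vera, J. C., and Zuluaga, L. F. Equivalence and invariance of the chi and Hoffman constants of a matrix. arXiv:1905.06366 (2019).

[17] Qi, L., and Wei, Z. On the constant positive linear dependence condition and its application to SQP methods. *SIAM J. Optim. 10*, 4 (2000), 963–981.

[18] Robinson, S. M. An application of error bounds for convex programming in a linear space. *SIAM J. Control 13* (1975), 271–273.

[19] Rockafellar, R. T. *Convex Analysis*. Princeton University Press, Princeton, N.J., 1970.

[20] Rockafellar, R. T. Ordinary convex programs without a duality gap. *J. Optim. Theory Appl. 7* (1971), 143–148.

[21] Wei, Z., Théra, M., and Yao, J.-C. Primal characterizations of stability of error bounds for semi-infinite convex constraint systems in Banach spaces. arXiv:2302.02279 (2023).

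[22] Wei, Z., Théra, M., and Yao, J.-C. Perturbation analysis of error bounds for convex functions on Banach spaces. arXiv:2410.03687 (2024).
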